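# The Power and Limits of Summary Reports in the Attribution Reporting API

Claude

*Autonomous unpublished manuscript*

## Abstract

Summary reports in the Attribution Reporting API (ARA) are produced by encoding conversions as vectors of bounded $\ell_1$-norm, summing the vectors, and adding Laplace noise. The analyst chooses the encoder and the decoder. Earlier work tunes the parameters of particular choices.

In this work, we determine how accurate summary reports can be over all choices, for $\varepsilon\le1$. For every workload and every known data distribution, a deterministic encoder with an affine decoder is optimal up to an absolute constant. On large datasets, remembering earlier conversions gains only a constant factor, while encoding them jointly can gain a factor nearly linear in their number. When the distribution is unknown, the minimax error for many queries on $n$ impressions is $\tilde\Theta(n^{2/3})$, whereas a trusted curator achieves $\tilde O(n^{1/2})$. This gap survives adaptive requerying, event-level reports, and access to the exponential mechanism.

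## 1 Introduction

Several APIs have been proposed for measuring ad conversions without cross-site tracking. The summary reports of the Privacy Sandbox Attribution Reporting API (ARA) are a typical design. A device encodes the conversions attributed to an impression as a nonnegative vector of bounded $\ell_1$-norm. A service sums these vectors and adds independent discrete Laplace noise to each coordinate, and the ad-tech decodes the result. The output is differentially private (DP) [11] for any encoder and decoder. The W3C Attribution draft [26] follows the same pattern.

Aksu et al. [1] formalized this model. They proposed an encoder based on clipping and budget splitting, paired it with a linear decoder, and tuned both on historical data. They asked whether encoders that see several conversions do better, whether API outputs can replace historical data, and whether event-level reports help.

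Answering such questions requires lower bounds against all mechanisms in the model. Encoders can be randomized and can differ across impressions, and decoders can be nonlinear. General lower bounds for DP do not suffice, since they cannot distinguish the API from a trusted curator. We therefore ask: *What is the smallest error that any encoder and decoder can achieve with summary reports?*

### 1.1 Summary of Contributions

Consider $d$ queries $q$, $N$ conversion types, and $n$ impressions with at most $C$ conversions each. We measure the root mean squared error per query and assume $\varepsilon\le1$.

- **The optimum with historical data (Theorem 4.3).** Suppose impressions are drawn from a known distribution $P$. For every workload, the optimal squared error is within an absolute constant of
$$\frac1d\,\inf_{A,R}\Big\{n\operatorname{Var}_P(q-RA)+\varepsilon^{-2}\|R\|_F^2\Big\},$$
where $A$ ranges over deterministic encoders into the unit $\ell_1$-ball and $R$ over matrices. Randomization, impression-specific encoders and nonlinear decoding thus gain only a constant factor.

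- **Memory and joint encoding (Theorems 4.4 and 4.5).** For every workload and all large $n$, letting the encoder remember earlier conversions improves the worst-case error by only a constant factor. Encoding all conversions jointly improves it by a factor $O(C)$, and by $\Omega(C/\log^{3/2}C)$ on a natural workload.

- **The optimum without historical data (Theorem 5.1).** The minimax error over bounded workloads is
$$\frac C\varepsilon\cdot k^*,\qquad k^*:=\min\Big\{d,\ \sqrt N,\ \varepsilon n,\ \big((\varepsilon n)^2\ln N\big)^{1/3}\Big\},$$
up to a factor $O(\ln^{3/2}(2+k^*))$. For many queries it grows like $n^{2/3}$. This lies strictly between the central rate $n^{1/2}$ [22] and the local rate $n^{3/4}$ [4, 10].

- **Interaction does not close the gap (Theorem 6.1).** The exponent $2/3$ is optimal for every adaptive composition of Laplace-noised sums, local randomizers, and exponential mechanisms over polynomially many linear scores. In particular, no algorithm composed of these steps improves the exponent of MWEM [16]. For $t$-way marginals, splitting the budget equally is nearly optimal among all such algorithms.

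The first two results rest on one observation: in the Haar basis, the likelihood ratio of Laplace noise is itself an $\ell_1$-bounded encoder. The last two show that a transcript cannot constrain the data distribution in many directions at once.

### 1.2 Overview of the Rest of the Paper

Section 2 collects standard tools and Section 3 describes the model. Section 4 proves that linear mechanisms are optimal and compares stateless, online and joint encoders. Section 5 determines the minimax error, and Section 6 treats interactive protocols. Related work is in Section 7 and open questions are in Section 8.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Differential entropy, in nats, is denoted $\mathsf H$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c$ denotes an absolute constant that may change between occurrences.

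### 2.1 Differential Privacy

Two datasets are *adjacent* if one is obtained from the other by deleting the conversions of one impression. An algorithm is *$\varepsilon$-DP* if the probability of any event changes by a factor at most $e^\varepsilon$ between adjacent datasets. Throughout, $0<\varepsilon\le1$. The distribution $\mathrm{DLap}(a)$ gives the integer $t$ mass $\tanh(a/2)e^{-a|t|}$, and its variance is at most $2/a^2$.

### 2.2 Standard Tools

**Fact 2.1** (Efron–Stein, see [5]). *Let $G$ be a square-integrable vector-valued function of independent variables, and let $G^{(i)}$ be its value after resampling the $i$th variable. Then $\operatorname{Var}G\le\frac12\sum_i\mathbb E\|G-G^{(i)}\|^2$.*

**Fact 2.2** ([25, Theorem 4.6.1]). *Let $\mathbf S$ be an $m\times k$ matrix of independent uniform signs. With probability at least $1-2e^{-t^2}$, every unit vector $v$ satisfies $\big|\|\mathbf Sv\|-\sqrt m\big|\lesssim\sqrt k+t$.*

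**Fact 2.3** ([20]). *Let $Q$ be the convex hull of $N+1$ points in the unit ball of $\mathbb R^d$, with $N\ge2$. For every $k$, some $\Pi\in\mathbb R^{k\times d}$ satisfies $\big|\|\Pi v\|-\sqrt k\|v\|\big|\lesssim\sqrt{\ln N}$ for all $v\in Q-Q$.*

**Fact 2.4** ([24]). *A real vector with an integer sum can be randomly rounded, each coordinate to a neighboring integer, so that the sum and all expectations are preserved and all pairwise covariances are nonpositive.*

## 3 Background and Setup

### 3.1 ARA Summary Reports

Let $\mathcal Y$ be a set of $N$ conversion types. The *history* of an impression is the sequence $h=(y_1,y_2,\dots)$ of conversions attributed to it. Histories lie in a set $\mathcal H$ of sequences of length at most $C$ that is closed under taking prefixes. A dataset is $D=(h_1,\dots,h_n)\in\mathcal H^n$.

A *mechanism* specifies a finite set $K$ of keys, an encoder for each impression $u$, and a decoder $\mathcal R$. The encoder receives $\omega_u$, which consists of $h_u$ and an independent private random seed. It outputs $w_u\in\mathbb Z_{\ge0}^K$ with $\|w_u\|_1\le\Gamma$, where $\Gamma$ is the contribution budget, and it outputs $0$ on the empty history. The decoder receives $\sum_uw_u+\mathrm{DLap}(\varepsilon/\Gamma)^{\otimes K}$. All components may also share public randomness.

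We distinguish three nested classes of encoders.

- A *stateless* encoder processes each conversion separately, and the device discards any report that would exceed the budget. This is the model of [1].
- An *online* encoder emits a nonnegative report after each conversion, as a function of the seed and the conversions so far. Its output is the sum of these reports.
- A *joint* encoder is an arbitrary function of $\omega_u$. Mechanisms may use joint encoders unless we say otherwise.

We rescale by $\delta=\varepsilon/\Gamma$ and put $a_u=\delta w_u$, so that $\|a_u\|_1\le\varepsilon$. The report becomes $W=\sum_ua_u+\xi$, where the $\xi_j$ are independent with $\Pr[\xi_j=t]\propto e^{-|t|}$ on $\delta\mathbb Z$. For $a\in\delta\mathbb Z_{\ge0}$,
$$\Pr[\xi_j+a=t]=\Pr[\xi_j=t]\,e^{\psi(t,a)},\qquad\psi(t,a):=|t|-|t-a|.$$
The function $\psi$ is $1$-Lipschitz in $a$. It is nondecreasing in $t$, rising from $-a$ to $a$.

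Our lower bounds hold for every $\Gamma$. Our upper bounds assume $\Gamma\ge2C+\varepsilon\sqrt{Cn}$, so that rounding errors do not dominate the noise. A similar assumption is made in [1].

**Lemma 3.1.** *Assign a real vector to each conversion, or to each nonempty history, so that the $\ell_1$-norms of each impression's vectors sum to at most $1$. A summary report can compute the sum of all the vectors with an error of mean zero and covariance $\preceq c\,\varepsilon^{-2}I$. If the vectors depend only on the conversion type, the encoder is stateless.*

*Proof.* Put positive and negative parts on separate keys, and multiply by $\Gamma/2$. Use a dummy key to raise the sum of each vector to the next integer, and round by Fact 2.4. Each impression spends at most $\Gamma/2+C\le\Gamma$.

The covariance matrix of one rounding has zero row sums, nonpositive off-diagonal entries and diagonal entries at most $1/4$. Its norm is therefore at most $1/2$. The rounding errors and the noise together have covariance $\preceq(Cn/2+2\Gamma^2/\varepsilon^2)I$, and rescaling gives the claim. ∎

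### 3.2 Estimating Conversion Aggregates

A *workload* is a map $q:\mathcal Y\to\mathbb R^d$. Let $q(h)=\sum_tq(y_t)$. The goal is to estimate $V_D=\sum_uq(h_u)$. We consider one slice of impressions, since slices defined by impression features can use disjoint keys. Slices defined by conversion features are coordinates of $q$.

For example, a shop may track a *funnel* of $C$ stages, such as visit, add to cart, checkout and purchase. Then $\mathcal H$ consists of the prefixes of $(1,\dots,C)$, and $q(y)$ is the $y$th basis vector.

### 3.3 Error Metric

The error of an estimate $U$ is $\mathsf{RMSE}=(\frac1d\mathbb E\|U-V_D\|^2)^{1/2}$. *Worst-case error* is its maximum over $D\in\mathcal H^n$. Fixed weights on the queries can be absorbed into $q$. Section 4 therefore also covers the relative error of [1] when its denominators are fixed from historical data.

## 4 Optimality of Linear Mechanisms

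### 4.1 Linearizing the Noise

We first show that every function of a report, once averaged over the noise, is a linear function of an $\ell_1$-bounded encoding.

**Lemma 4.1.** *Let $c_0=17e^{34\varepsilon}$. There is a map $\Phi$ from $\{a\in(\delta\mathbb Z_{\ge0})^K:\|a\|_1\le\varepsilon\}$ to the sequence space $\ell_1$ with the following properties.*

1. *$\Phi(0)=0$ and $\|\Phi(a)-\Phi(a')\|_1\le c_0\|a-a'\|_1$.*
2. *For every $\mathbb R^d$-valued function $r$ with $\mathbb E\|r(\xi)\|^2<\infty$, there is a matrix $R$ with $\|R\|_F^2\le\operatorname{Var}r(\xi)$ such that $\mathbb E\,r(\xi+a)=\mathbb E\,r(\xi)+R\,\Phi(a)$ for all $a$.*

*Proof.* Start with one key. Write $\xi=F(v)$, where $F$ is the quantile function and $v$ is uniform on $[0,1]$. For real $a\in[0,1]$, let $\lambda_a(v)=e^{\psi(F(v),a)}$. Then
$$\lambda_a(v)-\lambda_{a'}(v)=\int_{a'}^a\operatorname{sign}(F(v)-b)\,\lambda_b(v)\,db .$$
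As a function of $v$, the integrand has total variation at most $(e^b-e^{-b})+2e^b\le3e$.

The coefficient of a function $f$ on the orthonormal Haar wavelet of a dyadic interval $I$ is at most $\frac12|I|^{1/2}$ times the variation of $f$ on $I$. Summing over all levels, the wavelet coefficients of $f$ have $\ell_1$-norm at most twice its total variation.

Let $\varphi(a)$ list all Haar coefficients of $\lambda_a$, including the constant one. The constant coefficient is $1$ when $a$ is a grid point. Hence, for grid points,
$$\|\varphi(a)-\varphi(a')\|_1\le17|a-a'|,\qquad\|\varphi(a)\|_1\le e^{17a}.$$

With several keys, the likelihood ratio of $\xi+a$ to $\xi$ is $\prod_j\lambda_{a_j}(v_j)$. Its coefficients in the tensor Haar basis are $\bigotimes_j\varphi(a_j)$. Let $\Phi(a)$ be this vector without its constant coefficient. Changing one coordinate of $a$ at a time proves the first property. For the second, let the columns of $R$ be the nonconstant coefficients of $r(\xi)$, and apply Parseval's identity. ∎

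**Lemma 4.2** (Linearization). *Suppose a mechanism satisfies $\mathbb E\|U-V_D\|^2\le\alpha^2$ for $D\sim P^n$, where $\alpha>0$. Then there are a finite-dimensional map $A$ on $\mathcal H$, with $A(\emptyset)=0$ and $\|A(h)\|_1\le1$, and a matrix $R$ such that*
$$\|R\|_F\lesssim\varepsilon\alpha,\qquad n\operatorname{Var}_P(q-RA)\le2\alpha^2 .$$
*If the encoders are online, then also $\sum_t\|A(h_{\le t})-A(h_{<t})\|_1\le1$ for all $h\in\mathcal H$.*

*Proof.* Fix the public randomness, including that of the decoder, so that the error bound still holds. Let $\Delta=U-V_D$. Centered functions of different $h_u$ are orthogonal, so $\sum_u\operatorname{Var}\mathbb E[\Delta\mid h_u]\le\alpha^2$. Fix an impression $u$ whose term is at most $\alpha^2/n$, and define
$$r(t)=\mathbb E\Big[\mathcal R\Big(t+\sum_{v\ne u}a_v\Big)-\sum_{v\ne u}q(h_v)\Big].$$
Then $\mathbb E[\Delta\mid\xi,\omega_u]=r(\xi+a_u(\omega_u))-q(h_u)$.

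By Jensen's inequality, some value $\omega$, with history $h$, satisfies $\mathbb E\|r(\xi+a_u(\omega))-q(h)\|^2\le\alpha^2$. The law of $\xi$ is pointwise at most $e$ times that of $\xi+a_u(\omega)$. Thus $\operatorname{Var}r(\xi)\le e\alpha^2$.

Let $R'$ be the matrix that Lemma 4.1 assigns to $r$. Set
$$R=c_0\varepsilon R',\qquad A(h)=\frac1{c_0\varepsilon}\,\mathbb E_{\text{seed}}\,\Phi\big(a_u(h,\text{seed})\big).$$
Then $\|A(h)\|_1\le1$ and $\mathbb E[\Delta\mid h_u=h]=\mathbb E\,r(\xi)+RA(h)-q(h)$. By the choice of $u$, we get $n\operatorname{Var}_P(q-RA)\le\alpha^2$.

For an online encoder and a fixed seed, the increments of $a_u$ along a history are nonnegative, so their $\ell_1$-norms sum to at most $\varepsilon$. The Lipschitz property of $\Phi$ gives the last claim.

Finally, $\mathcal H$ is finite. Keeping a large finite set of coordinates of $A$ changes $RA$ arbitrarily little and preserves the norm bounds. ∎

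### 4.2 The Optimal Error with Historical Data

We model historical data by letting the mechanism depend on the distribution $P$ of histories.

**Theorem 4.3.** *For every $q$, $P$, $n$ and $\varepsilon\le1$,*
$$\inf_{\text{mechanisms}}\ \mathbb E_{D\sim P^n}\mathsf{RMSE}^2\ \asymp\ \frac1d\inf_{A,R}\Big\{n\operatorname{Var}_P(q-RA)+\varepsilon^{-2}\|R\|_F^2\Big\},$$
*where $A$ ranges over finite-dimensional maps with $A(\emptyset)=0$ and $\|A(h)\|_1\le1$. The upper bound uses an affine decoder and one encoder for all impressions, which is deterministic apart from rounding.*

*Proof.* The lower bound is Lemma 4.2. For the upper bound, use Lemma 3.1 to obtain $\sum_uA(h_u)+\zeta$, where $\zeta$ is the error. Output
$$R\Big(\sum_uA(h_u)+\zeta\Big)+n\,\mathbb E_P(q-RA).$$
Since $\zeta$ has mean zero given $D$, the total squared error is $n\operatorname{Var}_P(q-RA)+\mathbb E\|R\zeta\|^2$. The last term is $O(\varepsilon^{-2}\|R\|_F^2)$. ∎

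The objective trades encoding error against noise, as the one in [1] does, with clipping replaced by an arbitrary map. When $C=1$, the mechanism is stateless.

### 4.3 Stateless, Online and Joint Encoders

Assume that every type occurs in some history. Define $\gamma$ as the infimum of $\|R\|_F$ over matrices $R$ and maps $A$ on $\mathcal Y$ such that
$$RA(y)=q(y)\ \text{ for all }y\in\mathcal Y,\qquad\sum_t\|A(y_t)\|_1\le1\ \text{ for all }h\in\mathcal H .$$

**Theorem 4.4.** *Let $n\ge(C|\mathcal H|/\varepsilon)^2$. The optimal worst-case errors of stateless and of online mechanisms are both $\Theta(\gamma/(\varepsilon\sqrt d))$. That of joint mechanisms is $\Omega(\gamma/(C\varepsilon\sqrt d))$.*

*Proof.* Lemma 3.1 gives the stateless upper bound. Now take an online mechanism with worst-case error at most $\alpha/\sqrt d$, and apply Lemma 4.2 with $P$ uniform on $\mathcal H$. Any two values of $q-RA$ are within squared distance $4|\mathcal H|\alpha^2/n$.

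For each type $y$, consider the increments $A(h_{\le t})-A(h_{<t})$ over all $h$ and $t$ with $y_t=y$. Let $A'(y)$ be one of smallest $\ell_1$-norm. Then $\sum_t\|A'(y_t)\|_1\le1$ for every history. The residual $b_y=q(y)-RA'(y)$ is a difference of two values of $q-RA$.

To remove the residual, add one key for each type $y$, with contribution $1/C$ and decoder column $Cb_y$. There are at most $|\mathcal H|$ types, so $\|R\|_F^2$ grows by at most $4C^2|\mathcal H|^2\alpha^2/n\le4\varepsilon^2\alpha^2$. Each history now uses norm at most $2$. Rescaling gives $\gamma\lesssim\varepsilon\alpha$.

For a joint mechanism, each increment has norm at most $2$. The same construction uses norm at most $2C+1$ per history, so $\gamma\lesssim C\varepsilon\alpha$. ∎

The factor $C$ is nearly attained by the running example.

**Theorem 4.5.** *For the funnel with $C\ge2$ stages and $n$ as above, every online mechanism has worst-case error $\Omega(C/\varepsilon)$. A joint mechanism has error $O(\log^{3/2}C/\varepsilon)$.*

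*Proof.* If $RA(y)$ is the $y$th basis vector, then row $y$ of $R$ has norm at least $1/\|A(y)\|_1$. Since $\sum_y\|A(y)\|_1\le1$, convexity gives $\gamma^2\ge C^3$. Apply Theorem 4.4 with $d=C$.

A joint encoder knows the last stage reached. As in the tree mechanism [18], it splits its budget among the $O(\log C)$ dyadic intervals containing that stage. Each query is a sum of $O(\log C)$ interval counts. ∎

## 5 The Minimax Error without Historical Data

From now on, $\mathcal H$ contains all histories of length at most $C$. Recall that $k^*=\min\{d,\sqrt N,\varepsilon n,((\varepsilon n)^2\ln N)^{1/3}\}$.

**Theorem 5.1.** *Let $N\ge2$ and $\varepsilon n\ge1$.*

1. *Every workload $q:\mathcal Y\to[0,1]^d$ has a stateless mechanism with worst-case error $O(Ck^*/\varepsilon)$.*
2. *For some workload $q:\mathcal Y\to\{0,1\}^d$, every mechanism has worst-case error $\Omega\big(Ck^*/(\varepsilon\ln^{3/2}(2+k^*))\big)$.*

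For comparison, when $C=1$ a curator achieves $O(\min\{\sqrt{d\ln N}/\varepsilon,\sqrt{n\ln N/\varepsilon}\})$ [22]. That bound is for $d^{-1/2}\mathbb E\|U-V_D\|$, which is at most $\mathsf{RMSE}$. We prove the lower bounds below for this smaller quantity.

### 5.1 Upper Bound

*Proof of Theorem 5.1(1).* Outputting zero has error at most $Cn$. By Lemma 3.1, encoding $y$ as $q(y)/(Cd)$ gives error $O(Cd/\varepsilon)$. Encoding $y$ as $1/C$ times its own basis vector gives $O(C\sqrt N/\varepsilon)$.

For the last term of $k^*$, we may assume $\varepsilon n\ge\ln N$, since otherwise the third term is smaller. We use Nikolov's mechanism [22] with Laplace noise. Let $k=\lceil((\varepsilon n)^2\ln N)^{1/3}\rceil$, so that $k\ge\ln N$. Let $Q$ be the convex hull of $0$ and the points $q(y)/\sqrt d$, and take $\Pi$ from Fact 2.3. Every $v\in Q$ satisfies $\|\Pi v\|_1\le\sqrt k\|\Pi v\|\le ck$.

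Encode $y$ as $\Pi q(y)/(ckC\sqrt d)$. After rescaling, the decoder sees $\Pi v+\zeta$, where $v=V_D/\sqrt d\in CnQ$ and $\mathbb E\|\zeta\|^2\lesssim k(kC/\varepsilon)^2$. It finds the point $\hat v\in CnQ$ whose image is closest to this observation, and outputs $\sqrt d\,\hat v$. Then $\|\Pi(\hat v-v)\|\le2\|\zeta\|$, so
$$\|\hat v-v\|\le2\|\zeta\|/\sqrt k+O\big(Cn\sqrt{(\ln N)/k}\big).$$
Both terms are $O(Ck/\varepsilon)$ in root mean square. ∎

### 5.2 Hard Distributions

**Units.** Group the impressions into $m\le\lfloor\varepsilon n\rfloor$ *units* of $\lfloor1/\varepsilon\rfloor$ impressions each, and leave the others empty. Unit $u$ holds one type $y_u$, and each of its impressions has $C$ conversions of that type. Now let $\omega_u$ consist of $y_u$ and the unit's seeds, and let $a_u(\omega_u)$ be the unit's total contribution. Then $\|a_u\|_1\le1$.

The true answer is $C\lfloor1/\varepsilon\rfloor\sum_uq(y_u)$. A lower bound of $\alpha$ for estimating $\sum_uq(y_u)$ therefore gives a lower bound of $C\alpha/(2\varepsilon)$ for the original problem.

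**Definition 5.2.** A *sign system* is a map $s:\mathcal Y_0\to\{\pm1\}^{k_0}$ such that, for uniform $y\in\mathcal Y_0$, the vectors $s(y)$ and $-s(y)$ have the same law and $\mathbb E\,ss^\top\succeq I/2$.

We use $B$ blocks of a sign system. Types are tuples $y=(y^1,\dots,y^B)\in\mathcal Y_0^B$, and $s(y)\in\{\pm1\}^k$ is the concatenation of the $s(y^b)$, where $k=Bk_0$. The workload is $q=(\mathbf 1+s)/2$. Assume that $k$ exceeds a large absolute constant and that $k\le m\le k^2$. Put
$$\ell=\ln k,\qquad\sigma=\frac{c_1}{\ell\sqrt{k_0}},$$
where $c_1\le1$ is a small absolute constant.

Draw $\phi=(\phi^1,\dots,\phi^B)\in\mathbb R^k$ with independent coordinates of density $\pi_0(x)=(1-|x|/\sigma)_+/\sigma$. Given $\phi$, draw the types $y_u$ independently from the distribution $P_\phi$ whose density relative to the uniform distribution is
$$\prod_{b=1}^B\big(1+\operatorname{clip}\langle\phi^b,s(y^b)\rangle\big).$$
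Here $\operatorname{clip}$ truncates to $[-\frac12,\frac12]$. Each factor has mean one by symmetry. By Hoeffding's inequality over $\phi$, a fixed $y^b$ is clipped with probability at most $k^{-10}$.

Write $\mathbb E_\phi$ for expectation over a fresh $\omega$ whose type has law $P_\phi$. In particular, $\mathbb E_0$ refers to a uniform type. Let $g_\phi=\nabla_\phi\ln P_\phi$, which exists almost everywhere. We fix the public randomness, which loses nothing when bounding the average error.

**Lemma 5.3.** *If an estimate $U$ computed from $W$ satisfies $\mathbb E\|U-\sum_uq(y_u)\|\le\alpha\sqrt k$, then $\alpha+\sqrt m\gtrsim m\,e^{\mathsf H(\phi\mid W)/k}$.*

*Proof.* The matrix $\Sigma=\mathbb E_0ss^\top$ is block diagonal and $\Sigma\succeq I/2$. Without clipping, $\mathbb E_\phi s$ would equal $\Sigma\phi$. Since $|\langle\phi^b,s(y^b)\rangle|\le\sqrt k$, clipping changes each coordinate by at most $k^{-9}$ in mean square.

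The sampling error is at most $m^{-1/2}$ per coordinate. So $\hat\phi=\Sigma^{-1}(2U/m-\mathbf 1)$ satisfies $\mathbb E\|\hat\phi-\phi\|_1\lesssim k(\alpha+\sqrt m)/m$. The Laplace distribution maximizes entropy for a given absolute moment, so
$$\mathsf H(\phi\mid W)\le\mathsf H(\phi-\hat\phi)\le k\ln\big(2e\,\mathbb E\|\hat\phi-\phi\|_1/k\big).\qquad∎$$

The next lemma bounds the entropy from below by testing the likelihood gradient against a vector that is independent of the observation.

**Lemma 5.4.** *Let $W$ be a discrete observation of $\omega_1,\dots,\omega_m$. Suppose that, for fixed $W$ and $(\omega_v)_{v\ne u}$, the probability of $W$ as a function of $\omega_u$ is proportional to a function $L_u$ with values in $[1/e,e]$. Let*
$$G_u=\frac{\mathbb E_\phi[g_\phi L_u]}{\mathbb E_\phi[L_u]} .$$
*There is a vector $T=T(\phi,W)$, uniform on $[-\frac12,\frac12]^k$ and independent of $W$, such that*
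$$e^{-\mathsf H(\phi\mid W)/k}\le\frac1\sigma+\frac\beta k,\qquad\text{where }\ \beta:=\Big|\mathbb E\Big\langle T,\sum_uG_u\Big\rangle\Big| .$$

*Proof.* Let $p(W\mid\phi)$ be the likelihood. By Bayes' rule, $G_u$ is the conditional mean of $g_\phi(y_u)$ given $\phi$, $W$ and the other units. Hence
$$\nabla_\phi\ln p(W\mid\phi)=\mathbb E\Big[\sum_ug_\phi(y_u)\,\Big|\,\phi,W\Big]=\mathbb E\Big[\sum_uG_u\,\Big|\,\phi,W\Big].$$
This gradient is bounded. The posterior density $\pi$ of $\phi$ is therefore Lipschitz, and it vanishes on the boundary of $[-\sigma,\sigma]^k$.

Let $\pi_i$ be the posterior density of $\phi_i$ given $\phi_{<i}$. Let $T_i+\frac12$ be the corresponding distribution function, evaluated at $\phi_i$. For every value of $W$, the vector $T$ is uniform on the cube. Also $\partial_iT_i=\pi_i$. Integration by parts in $\phi_i$ gives
$$\mathbb E\,\pi_i=-\mathbb E[T_i\,\partial_i\ln\pi]=-\mathbb E\Big[T_i\frac{\pi_0'(\phi_i)}{\pi_0(\phi_i)}\Big]-\mathbb E\big[T_i\,\partial_i\ln p(W\mid\phi)\big].$$
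Since $\int|\pi_0'|=2/\sigma$, summing over $i$ yields $\sum_i\mathbb E\pi_i\le k/\sigma+\beta$. By the chain rule and Jensen's inequality,
$$\mathsf H(\phi\mid W)=-\sum_i\mathbb E\ln\pi_i\ge-k\ln\Big(\frac1k\sum_i\mathbb E\pi_i\Big).\qquad∎$$

### 5.3 Lower Bound

We choose a sign system for which a key that receives little mass is nearly insensitive to $\phi$.

**Lemma 5.5.** *There is a sign system with $|\mathcal Y_0|=2k^2$ such that, for almost every $\phi$ and every function $f$ of $\omega$ with $|f|\le1$,*
$$\|\mathbb E_\phi[g_\phi f]\|\lesssim\ell\mu+\sqrt{\mu/k},\qquad\text{where }\mu=\mathbb E_\phi|f|.\tag{1}$$

*Proof.* Use the rows of a random $k^2\times k_0$ sign matrix $\mathbf S$ together with their negations. Apply Fact 2.2 to every set $I$ of rows, with $t^2=3|I|\ell$, and to the whole matrix with $t^2=\ell$. With positive probability, $\mathbf S^\top\mathbf S\succeq k^2I/2$ and every row submatrix has squared operator norm at most $c_2(k_0+|I|\ell)$, for an absolute constant $c_2$.

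For a unit vector $\theta\in\mathbb R^{k_0}$, let $I$ be the set of rows with $\langle\theta,s\rangle^2>2c_2\ell$. Then $c_2|I|\ell\le\|\mathbf S_I\theta\|^2/2$, and so $\|\mathbf S_I\theta\|^2\le2c_2k_0$. Therefore
$$\mathbb E_0\big[\langle\theta,s\rangle^2\,\mathbf 1\{\langle\theta,s\rangle^2>2c_2\ell\}\big]\lesssim1/k .$$

Now take a unit vector $\theta\in\mathbb R^k$. Under $P_\phi$, the variable $\langle\theta,g_\phi\rangle$ is a sum of independent centered terms $X_b$ with $|X_b|\le2|\langle\theta^b,s(y^b)\rangle|$. Each block has density at most $3/2$. Split $X_b$ according to whether $\langle\theta^b,s(y^b)\rangle^2\le2c_2\ell\|\theta^b\|^2$, and center both parts.

By Hoeffding's lemma, the sum of the bounded parts is subgaussian with variance proxy $O(\ell)$. Its excess over $c\ell$ thus has second moment $O(1/k)$. The sum of the other parts has variance $O(1/k)$. Hence $|\langle\theta,g_\phi\rangle|\le c\ell+X$ with $\mathbb E_\phi X^2\lesssim1/k$. The Cauchy–Schwarz inequality gives (1). ∎

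**Lemma 5.6.** *For this sign system, $e^{-\mathsf H(\phi\mid W)/k}\lesssim1/\sigma+m\ell^{3/2}/k$ for every summary report $W$.*

*Proof.* Let $\mu_j(\phi)=\frac1m\sum_u\mathbb E_\phi a_{u,j}$, and let $\bar\mu_j$ be its mean over $\phi$. Then $\sum_j\mu_j(\phi)\le1$. Call key $j$ *heavy* if $\bar\mu_j>\ell/k$, and *light* otherwise. Let $W_L$ be the part of the report on light keys.

*Heavy keys.* There are at most $k/\ell$ of them. The noiseless total of a key lies in $[0,m]$. Choose a grid point from each interval $[i,i+1)$ that contains one, for $0\le i\le m$. For any total, the law of $W_j$ is at most $e(m+1)$ times the uniform mixture of its laws at these points. So $W_j$ carries at most $1+\ln(m+1)\le3\ell$ nats about the total. The noise is independent across keys, and hence
$$\mathsf H(\phi\mid W)\ge\mathsf H(\phi\mid W_L)-3k .$$

*Light keys stay light.* The prior satisfies the Poincaré inequality $\operatorname{Var}f\le\sigma^2\mathbb E\|\nabla f\|^2$. In one dimension, this follows by bounding $(f(x)-f(0))^2$ with Cauchy–Schwarz and using that $\pi_0$ decreases in $|x|$. It extends to products by tensorization. By (1),
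$$\operatorname{Var}\mu_j\lesssim\sigma^2\big(\ell^2\,\mathbb E\mu_j^2+\bar\mu_j/k\big).$$
For small enough $c_1$, this gives $\mathbb E\mu_j^2\le2\bar\mu_j^2+\bar\mu_j/k$. Consequently
$$\sum_{j\text{ light}}\mathbb E\mu_j^2\le3\ell/k.\tag{2}$$

*The gradient.* Apply Lemma 5.4 to $W_L$, with
$$L_u(\omega)=\exp\sum_{j\text{ light}}\psi\big(\xi_j+a_{u,j}(\omega_u),\,a_{u,j}(\omega)\big).$$
Given $\phi$, the vector $G=\sum_uG_u$ has mean zero, and $G_u$ depends only on $\omega_u$ and $\xi$. By (1), $\|G_u\|\lesssim\ell$. So resampling $\omega_u$ changes $G$ by $O(\ell)$.

Resampling $\xi_j$ changes $L_u$ pointwise by at most $2e\,a_{u,j}$. Write $\mu_{u,j}=\mathbb E_\phi a_{u,j}$. The denominator of $G_u$ changes by $O(\mu_{u,j})$, and (1) bounds the change in its numerator. So $G_u$ changes by $O(\ell\mu_{u,j}+\sqrt{\mu_{u,j}/k})$. By concavity, $G$ changes by $O(m\ell\mu_j+m\sqrt{\mu_j/k})$.

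Fact 2.1, inequality (2) and $m\ge k$ now give
$$\mathbb E\|G\|^2\lesssim m\ell^2+m^2\sum_{j\text{ light}}\big(\ell^2\,\mathbb E\mu_j^2+\bar\mu_j/k\big)\lesssim m^2\ell^3/k .$$
Since $\|T\|\le\sqrt k$, we get $\beta\lesssim m\ell^{3/2}$. Combining Lemma 5.4 with the bound for heavy keys completes the proof. ∎

*Proof of Theorem 5.1(2).* If $k^*$ is bounded by an absolute constant, take $q\equiv\mathbf 1$. Compare the empty dataset with a single unit. Their output laws are within a factor $e$, so the error is $\Omega(C/\varepsilon)$.

Otherwise, let $k$ be the largest power of two with $2k\le k^*$. Let $B$ be the largest power of two with $B\le k$ and $(2k^2)^B\le N$. Then $B\gtrsim\min\{k,(\ln N)/\ell\}$. Use $m=\min\{\lfloor\varepsilon n\rfloor,\lceil k^{3/2}\rceil\}$ units, so that $k\le m\le k^2$. Lemmas 5.3 and 5.6 give
$$\alpha+\sqrt m\gtrsim\min\{m\sigma,\ k/\ell^{3/2}\}.$$

Here $m\sigma=c_1m\sqrt{B/k}/\ell$. If $m=\lceil k^{3/2}\rceil$ or $B=k$, this is at least $c_1k/\ell$. In the remaining case, $B\gtrsim(\ln N)/\ell$ and $m^2\ln N\ge k^3$, so $m\sigma\gtrsim k/\ell^{3/2}$. Since $\sqrt m\le2k^{3/4}$, we conclude that $\alpha\gtrsim k/\ell^{3/2}$.

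To obtain exactly $d$ queries on $N$ types, repeat each query $\lfloor d/k\rfloor$ times and pad with zero queries and unused types. Averaging the answers to the copies loses only a constant factor. ∎

## 6 Interactive Protocols

An ad-tech without historical data might learn a good encoder from earlier reports. We now allow this, along with two further primitives.

An *interactive protocol* has a finite number of steps. Each step is chosen from the transcript so far and is of one of three kinds. We use the rescaled units of Section 3.1.

- A *sum step* specifies functions $a_{u,j}$ with values in $\delta_j\mathbb Z_{\ge0}$. It returns $\sum_ua_{u,j}(\omega_u)+\xi_j$, where the fresh noise has mass proportional to $e^{-|t|}$ on $\delta_j\mathbb Z$. Impression $u$ is charged $a_{u,j}(\omega_u)$.
- An *event step* applies to one $\omega_u$ a randomizer with finite range whose output probabilities vary by a factor at most $e^{\eta_j}$ across inputs. That impression is charged $\eta_j$.
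- A *selection step* specifies at most $M$ candidates $i$, with weights $z_i>0$ and scores $a_{u,j,i}\in[0,\eta_j]$. It returns $i$ with probability proportional to $z_i\exp\sum_ua_{u,j,i}(\omega_u)$. Every impression is charged $\eta_j$.

Empty histories have zero contributions and scores. Along every transcript, and for every value of $\omega_u$, impression $u$ is charged at most $\varepsilon$ in total. If there are no selection steps, we set $M=1$.

This model includes requerying with new encoders, individual budget accounting, and event-level reports. It also includes MWEM with signed queries and discrete noise.

**Theorem 6.1.** *Let $s$ be a sign system of dimension $k\ge2$, and let $p=8\lceil\ln k\rceil$. Suppose that $(\mathbb E_0|\langle\theta,s\rangle|^p)^{1/p}\le\kappa\|\theta\|$ for all $\theta$. If $\varepsilon n\ge2k^{3/2}$, then the worst-case error of every interactive protocol for $q=(\mathbf 1+s)/2$ satisfies*
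$$\frac\varepsilon C\,\mathsf{RMSE}+k^{3/4}\ \gtrsim\ \frac{k}{\ln k+\kappa\sqrt{\ln2M}} .$$

The proof of Lemma 5.6 does not apply, because resampling one noise value changes all later steps. Instead, we expand the likelihood in functions that the transcript determines, and use that $T$ is independent of the transcript.

*Proof.* The claim is trivial for bounded $k$. Otherwise, use Section 5.2 with $B=1$ and $m=\lceil k^{3/2}\rceil$. Grouping into units preserves the three kinds of steps, and each unit is charged at most $1$. Let $W$ be the transcript. We will show that
$$\beta\lesssim m\kappa\sqrt{\ln2M}.\tag{3}$$
Lemmas 5.3 and 5.4 then give $\alpha+\sqrt m\gtrsim k/(\ell+\kappa\sqrt{\ln2M})$, which proves the theorem.

*Step 1: the likelihood of one unit.* Fix $W$ and the units other than $u$. For a sum step, let $t_{u,j}=W_j-\sum_{v\ne u}a_{v,j}(\omega_v)$. For a selection step, let
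$$f_{j,i}=1-e^{a_{u,j,i}-\eta_j}\in[0,\rho_j],\qquad\rho_j=1-e^{-\eta_j},$$
and let $(\lambda_{j,i})_i$ be the selection probabilities with unit $u$ removed. The probability of $W$ is proportional to
$$L_u=\Lambda\cdot\Theta\cdot\prod_{j\text{ sum}}e^{\psi(t_{u,j},a_{u,j})},\qquad\Theta=\prod_{j\text{ selection}}\Big(1-\sum_i\lambda_{j,i}f_{j,i}\Big)^{-1}.$$
Here $\Lambda$ is the product of the factors $1-f_{j,W_j}$ over selection steps and the likelihoods of the unit's event steps, each divided by its supremum. Thus $\Lambda$ is a $[0,1]$-valued function of $\omega$ determined by $W$.

Each step multiplies $L_u$ by a factor whose logarithm is at most the step's charge in absolute value. So $L_u\in[1/e,e]$, and Lemma 5.4 applies.

*Step 2: reducing to polynomially many keys.* Call a sum step *faint* if $\sum_u\mathbb E_0a_{u,j}\le1/k$. This is determined by the earlier transcript. At most $mk\le k^3$ sum steps are not faint.

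Define $\tilde L_u$ from $L_u$ by two changes. In faint steps, replace $t_{u,j}$ by $W_j$. In the other sum steps, replace $a_{u,j}$ by $\tilde a_{u,j}$, obtained by rounding down to a multiple of $2^{-r}$, where $k^4\le2^r<2k^4$. The rounding changes $\ln L_u$ by at most $1/k$.

For a faint step, let $Z_j=\sum_va_{v,j}(\omega_v)$. The shift $x=W_j-t_{u,j}$ is a grid point in $[0,Z_j]$. Since $\psi(\cdot,a)$ rises monotonically from $-a$ to $a$, telescoping gives
$$\sum_{w\in\delta_j\mathbb Z}|\psi(w,a)-\psi(w-x,a)|=2ax/\delta_j .$$
Given all units and the earlier transcript, $x$ is fixed and each value of $W_j$ has probability at most $\delta_j/2$. So the expected change in $\psi$ is at most $aZ_j$.

Put $a=a_{u,j}(\omega)$, take $\mathbb E_0$ over $\omega$, and sum over $u$. The result is at most $Z_j/k$. Moreover, $\sum_jZ_j\le m$ always. Both $L_u$ and $\tilde L_u$ are at most $e$, so
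$$\sum_u\mathbb E\,\mathbb E_0|L_u-\tilde L_u|\le2em/k.\tag{4}$$
The factors of faint steps are now determined by $W$. We absorb them into $\Lambda$ and call the result $\tilde\Lambda$, so that $0\le\tilde\Lambda\le e$.

*Step 3: expanding the sum steps.* The binary expansion of $\tilde a_{u,j}(\omega)$ partitions $[0,\tilde a_{u,j}(\omega))$ into dyadic intervals. Let $b_{j,I}(\omega)=|I|$ if $I$ is one of these intervals, and $b_{j,I}(\omega)=0$ otherwise. The map $a\mapsto e^{\psi(t,a)}$ is $e$-Lipschitz on $[0,1]$ and equals $1$ at $0$. Telescoping over the intervals gives
$$e^{\psi(t_{u,j},\tilde a_{u,j})}=1+\sum_Ic_{j,I}\,b_{j,I},$$
where the coefficients satisfy $|c_{j,I}|\le e$ and do not depend on $\omega$.

There are at most $k^3\cdot4k^4\le k^8$ pairs $(j,I)$, and $\sum_{j,I}b_{j,I}\le1$ pointwise. The product over the non-faint sum steps equals $\sum_Sc_Sb_S$. Here $S$ ranges over sets of pairs with distinct $j$, the function $b_S=\prod_{(j,I)\in S}b_{j,I}$ is determined by $W$, and $|c_S|\le e^{|S|}$. Also $\sum_{|S|=i}b_S\le1/i!$ pointwise.

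Let $\gamma_S=\max_{\|\theta\|=1}\mathbb E_0[b_S|\langle\theta,s\rangle|]$, attained at $\theta_S$. There are at most $k^{8i}$ sets of size $i$. Bounding a maximum by a $p$-norm gives
$$\sum_{|S|=i}\gamma_S\le\frac1{i!}\,\mathbb E_0\max_{|S|=i}|\langle\theta_S,s\rangle|\le\frac{k^{8i/p}\kappa}{i!}\le\frac{e^i\kappa}{i!}.$$
Therefore
$$\sum_Se^{|S|}\gamma_S\lesssim\kappa.\tag{5}$$

*Step 4: expanding the selection steps.* Expanding the geometric series gives $\Theta=\sum_\nu\Theta_\nu$ over multi-indices $\nu$, where $\Theta_\nu=\prod_j(\sum_i\lambda_{j,i}f_{j,i})^{\nu_j}$. Each $\Theta_\nu$ is a convex combination of a family $\mathcal F_\nu$ of at most $M^{|\nu|}$ products of the $f_{j,i}$. The family is determined by $W$, and its members take values in $[0,\rho^\nu]$, where $\rho^\nu=\prod_j\rho_j^{\nu_j}$. Since $\sum_j\eta_j\le1$,
$$\sum_\nu\rho^\nu(1+|\nu|)=e^{\sum_j\eta_j}\Big(1+\sum_j(e^{\eta_j}-1)\Big)\le e^2.\tag{6}$$

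*Step 5: putting it together.* Steps 3 and 4 give
$$\big|\mathbb E_0[\langle T,s\rangle\tilde L_u]\big|\le\sum_{S,\nu}e^{|S|}\max_{F\in\mathcal F_\nu}\big|\big\langle T,\ \mathbb E_0[s\,\tilde\Lambda\,b_SF]\big\rangle\big| .$$
The other units no longer appear on the right. Each vector paired with $T$ is determined by $W$ and has norm at most $e\rho^\nu\gamma_S$.

Given $W$, the vector $T$ is uniform on the cube and hence subgaussian. The conditional expectation of the maximum is thus $O\big(\rho^\nu\gamma_S\sqrt{(1+|\nu|)\ln2M}\big)$. By (5) and (6),
$$\mathbb E\big|\mathbb E_0[\langle T,s\rangle\tilde L_u]\big|\lesssim\kappa\sqrt{\ln2M}.$$

Since $B=1$, the numerator of $G_u$ is $\mathbb E_0[s\,L_u\mathbf 1\{\text{not clipped}\}]$, and its denominator is at least $1/e$. Also $|\langle T,s\rangle|\le k$. Using (4) and the bound on the clipping probability,
$$\beta\lesssim m\kappa\sqrt{\ln2M}+k\cdot\frac mk+mk\cdot k^{-10}.$$
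As $\kappa\ge1$, this proves (3). ∎

**Corollary 6.2.** *Let $k=\lfloor\min\{d,(\varepsilon n/2)^{2/3}\}\rfloor$ be sufficiently large. Suppose that $\ln N\ge c\ln^2k$ for a large enough constant $c$, and that $\ln M\le k^{0.4}$. For some workload of $d$ counting queries, every interactive protocol has worst-case error*
$$\Omega\bigg(\frac{Ck}{\varepsilon\sqrt{\ln k\cdot\ln(kM)}}\bigg).$$

*Proof.* There are $k$ signs that are $p$-wise independent on a uniform sample space of size $k^{O(p)}$ [2]. Multiply them by an independent global sign. Since $p$ is even, Khintchine's inequality gives $\kappa\le\sqrt p$. Apply Theorem 6.1, where the term $k^{3/4}$ is negligible, and pad the workload as in Section 5.3. ∎

The gap also appears on an ordinary reporting task: breaking down conversions by every combination of $t$ features.

**Corollary 6.3.** *Fix $t\ge1$. Let $\mathcal Y=\{\pm1\}^b$ with $b$ sufficiently large, and let the workload consist of all cells of all $t$-way marginal tables. If $\varepsilon n\ge2b^{3t/2}$ and $M\le b^{O(1)}$, then every interactive protocol has worst-case error*
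$$\Omega_t\big(Cb^t/(\varepsilon\ln^{(t+1)/2}b)\big).$$
*Splitting the budget equally among the tables achieves $O(Cb^t/\varepsilon)$.*

*Proof.* Take $t$ disjoint groups of $\lfloor b/t\rfloor$ features. Let $s$ list the $k=\lfloor b/t\rfloor^t$ products of one feature from each group. These products are orthonormal, and flipping the first group negates them all. Hypercontractivity gives $\kappa\le p^{t/2}$ [23, Theorem 9.21].

Each coordinate of $(\mathbf 1+s)/2$ is a sum of cells of a different table, and there are $O_t(k)$ cells in all. So Theorem 6.1 gives the lower bound. The upper bound follows from Lemma 3.1, because each conversion lies in one cell of each table. ∎

For $C=1$, a curator answers these marginals with error $O_t(b^{(t+1)/2}/\varepsilon)$ [22]. The loss is thus polynomial already for pairs of features.

## 7 Related Work

The model and the questions come from Aksu et al. [1]. Dawson et al. [8] optimize summary reports for hierarchical queries, and Ghazi et al. [15] prove privacy guarantees under interaction and requerying. We know of no earlier lower bound specific to this model that covers arbitrary encoders and decoders.

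The linear mechanisms of Section 4 are Laplace matrix mechanisms [19], with approximate factorizations allowed. Edmonds, Nikolov and Ullman [12] prove optimality results for Gaussian-type factorizations in the central and noninteractive local models. Donoho [9] shows that affine estimators are nearly minimax for linear functionals of fixed Gaussian measurements. In Theorem 4.3 the measurements themselves may be arbitrary randomized encodings.

Hardt and Talwar [17] and Nikolov [22] give the central bounds against which we compare. The upper bound in Section 5.1 is a direct adaptation of Nikolov's mechanism. Fitzsimons [14] and Zou [27] recently attained the square-root rate for maximum error under pure DP by bypassing step-by-step composition. Corollary 6.2 shows that some departure from our composition model is necessary.

Duchi, Jordan and Wainwright [10] observe that particular Laplace-based estimators are suboptimal in the local model. Cheu and Ullman [7] prove lower bounds for shuffle privacy and pan-privacy. Asi et al. [3] prove lower bounds for selection from adaptively chosen Gaussian aggregates.

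Several of our techniques have known sources. Lemma 4.2 uses the classical Hájek projection. The vector $T$ is the Knothe–Rosenblatt map, used as in Gromov's proof of the isoperimetric inequality [21]. Testing against the score is the idea behind score attacks [6], and inequality (1) is a version of the level-1 inequality [23]. The principle that a density with few gradient directions cannot be concentrated appears in Eldan's work [13].

## 8 Conclusion and Future Directions

We determined the optimal error of summary reports up to a constant when the data distribution is known, and the minimax error up to a logarithmic factor when it is not. The results identify which changes to such an API matter. On-device memory gains a constant factor on large datasets, and interaction leaves the exponent $2/3$ unchanged. Joint encoding, or replacing the $\ell_1$ bound and independent noise by the norms and noise of [22], can gain polynomial factors.

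Our constants are not optimized, and our analysis assumes $\varepsilon\le1$. The experiments of [1] go up to $\varepsilon=64$, where nonlinear decoding may gain much more. The optimum in that regime is open.

Theorem 4.3 does not give an efficient way to find the best encoder, and it places no limit on the number of keys that a report touches. We also do not know whether it extends to interactive protocols.

Finally, Corollary 6.2 requires quasipolynomially many types and lacks the factor $(\ln N)^{1/3}$ of Theorem 5.1. It remains open whether interaction can save this factor.
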